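# Absolutely expedient learning automata with finitely many parameters in a continuous space of actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study automata that select an action of $\mathbb R^m$ from an affine image of a rotation-invariant law, and update the affine map by a fixed, affine-invariant rule. We prove that absolutely expedient schemes with arbitrarily small steps exist if and only if the law is Gaussian or Student. Among natural-gradient schemes, only the Cauchy law is possible. We construct a Student scheme that is absolutely expedient in every measurable environment. Tuned to a horizon $n$, it has regret $\sqrt n$, up to factors polynomial in $m$ and $\log n$, in suitably normalized convex environments. Absolutely expedient Gaussian schemes with a fixed initial law have worst-case regret at least of order $n^{2/3}/\sqrt{\log n}$, already for $m=1$.

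## 1. Introduction

A learning automaton selects an action at random, receives a favorable or unfavorable response, and modifies the law of its next action. It is absolutely expedient when every single modification lowers the conditional expectation of the penalty, whatever the environment may be. For finitely many actions, this property was studied by Lakshmivarahan and Thathachar (1973) and, for more general rules, by Börgers, Morales and Sarin (2004).

Rivero (2003) carried the notion to $\mathbb R^m$. In the class he considers, the absolutely expedient schemes are those that move a fraction of the total mass to the rewarded action. Their state is a measure with a growing list of atoms. Moreover, every action is either a draw from the initial law or a repetition. Hence on the order of $\delta^{-m}$ steps may be needed to come within $\delta$ of the optimum, even when the penalty is convex.

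The usual algorithms for continuous actions store only a centre and a covariance, most often those of a Gaussian law (Williams (1992); Santharam, Sastry and Thathachar (1994); Hansen and Ostermeier (2001)). Natural-gradient versions with heavy tails have also been proposed (Schaul, Glasmachers and Schmidhuber (2011)). Monotone improvement for arbitrary objectives is known when the update uses exact expectations or a large sample (Dayan and Hinton (1997); Akimoto and Ollivier (2013)). I know of no such algorithm that has been shown to be absolutely expedient, which requires improvement from one binary response.

This work determines when that is possible, and how fast the resulting automata can learn. The results concern the affine schemes of Section 2, built on a rotation-invariant law.

- Absolute expediency with arbitrarily small steps is possible exactly for Gaussian and Student laws (Theorem 1).
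- A natural-gradient scheme can be absolutely expedient only for the Cauchy law. For that law, a deterministic rank-one rule has the property for every step size (Theorem 2).
- An explicit Student scheme is absolutely expedient, and large increases of its penalty are exponentially unlikely in every environment (Theorem 3).
- Suppose the penalty is convex on an unknown convex set containing the unit ball, takes a markedly higher constant value outside, and has an optimum of norm at most $D$. The Student scheme, tuned to $D$ and $n$, has regret $O(m^{3/2}(m+D^2)\sqrt n\log^8n)$ (Theorem 4).
- No absolutely expedient Gaussian scheme with a fixed initial law attains this rate, even for $m=1$ (Theorem 5).

Without monotonicity, regret $\mathrm{poly}(m)\sqrt n$ for convex penalties is due to Agarwal et al. (2013), up to logarithms. Gaussian second-order methods reach the factor $m^{3/2}$ (Lattimore and György (2023); Fokkema et al. (2024); Bakhtiari et al. (2026)). Our factor is larger. What is new is that the optimal exponent of $n$ is attained with finitely many parameters, together with improvement at every step in every environment. We make no claim of global optimality for multimodal penalties.

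## 2. Reinforcement schemes

An environment is a Borel function $c:\mathbb R^m\to[0,1]$. At time $n$ the action $\alpha(n)$ has law $P_n$. The response is $\beta(n)=1$ (unfavorable) with probability $c(\alpha(n))$, and $\beta(n)=0$ otherwise. The average penalty is $M(n)=\int c\,dP_n$, and $E_n$ denotes expectation given the past. An automaton is *absolutely expedient* if, for every $c$ and $n$,
$$E_nM(n+1)\le M(n),$$
with strict inequality unless $c$ is $P_n$-a.s. constant.

Fix a law $Q\ne\delta_0$ that is invariant under orthogonal maps. The state of the automaton is an invertible affine map $\theta_n(x)=\mu_n+A_nx$, and $P_n=\theta_nQ$ is the image of $Q$. An *affine scheme* is given by the joint law of a triple $(\xi,T^0,T^1)$, where $\xi$ has law $Q$ and $T^0,T^1$ are invertible affine maps. At each time an independent copy of the triple is drawn, and
$$\alpha(n)=\theta_n(\xi),\qquad \theta_{n+1}=\theta_n\circ T^{\beta(n)}.$$
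In the study of one step we may assume that $\theta_n$ is the identity, after replacing $c$ by $c\circ\theta_n$. All the schemes that we construct are of reward-inaction type, that is, $T^1$ is the identity.

If $T(x)=b+Ax$, the law $TQ$ depends only on $b$ and on the symmetric matrix $B=(AA^\top)^{1/2}-I$. Put $\|T\|=|b|+\|B\|$, with the Frobenius norm. The *step size* of a scheme is
$$\max_{\beta}\;E\|T^\beta\|^3/E\|T^\beta\|^2,$$
with $0/0=0$ and $\infty/\infty=\infty$. It is at most $\varepsilon$ if $\|T^\beta\|\le\varepsilon$ for both responses.

For $\nu>0$, the *Student law* $Q_\nu$ has density proportional to $(1+|x|^2)^{-(\nu+m)/2}$. It is the law of $G/\chi_\nu$, where $G$ is standard Gaussian and $\chi_\nu^2$ is an independent chi-square variable. The *Cauchy law* is $Q_1$. Two schemes will be of particular interest.

**The Cauchy scheme.** Write $\hat x=(1,x)$. The affine images of $Q_1$ have densities
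$$C_m(\det\Sigma)^{-1/2}(\hat x^\top\Sigma^{-1}\hat x)^{-(m+1)/2},$$
where $\Sigma$ is positive definite of order $m+1$. These are the angular Gaussian laws of Tyler (1987). Given $\varepsilon>0$, after a favorable response to $\alpha$ we put
$$\Sigma_{n+1}=\Sigma_n+\varepsilon\,\frac{\hat\alpha\hat\alpha^\top}{\hat\alpha^\top\Sigma_n^{-1}\hat\alpha}.\tag{1}$$
This rule commutes with affine maps, so it defines an affine scheme.

**The Student scheme.** Fix an integer $\nu\ge1$ and $0<\varepsilon<1$, and put $N=\nu+m-1$. Draw independently:

- a uniform index $i\in\{1,\dots,m\}$;
- a uniform point $\omega=(\omega_0,\dots,\omega_N)$ of the unit sphere of $\mathbb R^{N+1}$;
- a vector $z=(\xi_j)_{j\ne i}$ with the law $Q_\nu$ of $\mathbb R^{m-1}$.

Let $\sum'$ denote summation over $1\le j\le m$, $j\neq i$, and put
$$Y_j=\frac{\omega_j}{1-\omega_0}\quad(1\le j\le N),\qquad \xi_i=Y_i+{\sum}'Y_j\xi_j.\tag{2}$$
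The stereographic projection $Y$ has density proportional to $(1+|Y|^2)^{-N}$, which is the law $Q_N$ of $\mathbb R^N$. Given $z$, the density of $\xi_i$ is therefore a constant multiple of $(1+|z|^2)^{N/2}(1+|z|^2+\xi_i^2)^{-(N+1)/2}$. Thus $\xi$ has law $Q_\nu$, for each value of $i$.

The map $T^0$ changes only the $i$-th coordinate:
$$x_i\mapsto a_i+a_0x_i+{\sum}'a_jx_j,\qquad a_0=\frac{1-\varepsilon^2}{1-2\varepsilon\omega_0+\varepsilon^2},\quad a_j=\frac{2\varepsilon\omega_j}{1-2\varepsilon\omega_0+\varepsilon^2}\quad(j\ge1).\tag{3}$$
One step costs $O(m^2+\nu)$ operations. The construction uses the classical relation between these laws, the Poisson kernel and Möbius maps (see McCullagh (1996) for dimension one).

## 3. Characterization of the absolutely expedient affine schemes

We begin with a necessary condition. For finitely many actions it is the unbiasedness of Börgers, Morales and Sarin (2004).

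**Lemma 1** *An absolutely expedient affine scheme satisfies $E(T^\beta Q)=Q$ for $\beta=0,1$.*

PROOF: The expected change of the average penalty is
$$E\Big[(1-c(\xi))\int c\,d(T^0Q-Q)+c(\xi)\int c\,d(T^1Q-Q)\Big].$$
Take $c=x+t1_A$, with $A$ Borel, $0<x<1$ and $|t|$ small. The change becomes
$$t\,E\big[(1-x)T^0Q(A)+xT^1Q(A)-Q(A)\big]+O(t^2).$$
It is nonpositive for both signs of $t$, so the coefficient of $t$ vanishes for every $x$. ■

For small steps this condition becomes the stationarity equation of a diffusion of Pearson type (Wong (1964)), which determines $Q$.

**Theorem 1** *Let $Q\ne\delta_0$ be invariant under orthogonal maps. There are absolutely expedient affine schemes of arbitrarily small step size if and only if $Q$ is, up to scale, Gaussian or $Q_\nu$ for some $\nu>0$.*

PROOF: SUFFICIENT CONDITION: For the standard Gaussian law take
$$T^0(x)=\varepsilon\xi+\sqrt{1-\varepsilon^2}\,x.$$
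This is a step of the stochastic localization of Eldan (2013), driven here by the action itself. The step size is $O(\varepsilon)$. By Mehler's formula, the expected change of the penalty is $-\sum_{j\ge1}\varepsilon^j\|c^{(j)}\|_2^2$, where $c^{(j)}$ is the Hermite component of $c$ of degree $j$. This is negative unless $c$ is a.e. constant.

For $Q_\nu$, let $W,W'$ be independent Brownian motions in $\mathbb R^m$ and $\mathbb R$. Put
$$\sigma_t=e^{W'_t-\nu t/2},\qquad b_t=\int_0^t\sigma_u\,dW_u.$$
By Dufresne (1990), $\int_0^\infty\sigma_t^2dt$ has the law of $\chi_\nu^{-2}$. Hence $\xi=b_\infty$ has law $Q_\nu$. Let $\tau$ be the exit time of $(b_t,\sigma_t)$ from a small ball around $(0,1)$, and take $T^0(x)=b_\tau+\sigma_\tau x$.

Put $F(b,\sigma)=\int c(b+\sigma x)Q_\nu(dx)$. By the strong Markov property, $F(b_\tau,\sigma_\tau)$ is the conditional expectation of $c(\xi)$ at time $\tau$. The expected change of the penalty is therefore $-\mathrm{Var}\,F(b_\tau,\sigma_\tau)$.

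If this variance vanishes, the martingale $F(b_{t\wedge\tau},\sigma_{t\wedge\tau})$ is constant. The diffusion is nondegenerate, so $F$ is constant on the ball. Being real analytic, $F(\cdot,1)$ is then constant on $\mathbb R^m$. The Fourier transform of $Q_\nu$, a mixture of centred Gaussians, is positive. Wiener's Tauberian theorem now shows that $c$ is a.e. constant.

NECESSARY CONDITION: Consider a sequence of absolutely expedient schemes with step sizes tending to zero. By strictness, each has a response for which $T=T^\beta$ satisfies $E\|T\|^2>0$. By Lemma 1, $E(TQ)=Q$. This identity persists if we replace $T$ by $x\mapsto x+b+Bx$ and conjugate it by an independent uniform orthogonal map. Having done so, put
$$p=Eb_1^2,\qquad q=EB_{11}^2,\qquad l=-2EB_{11}-E(B^2)_{11}.$$
Since $B$ is symmetric, $E\|T\|^2\le C_m(p+q)$.

Let $\phi$ be smooth with compact support in $[0,\infty)$, not necessarily vanishing at zero. Taylor's formula and rotation invariance give, with $s=|x|^2$,
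$$E\phi(|Tx|^2)-\phi(s)=2s(p+qs)\phi''(s)+(mp-ls)\phi'(s)+O(E\|T\|^3).$$
The error is uniform in $x$. Indeed, when $\|T\|\le1/2$ only bounded $x$ contribute, and when $\|T\|>1/2$ every term is $O(\|T\|^3)$.

Integrate with respect to $Q$, divide by $p+q+|l|$ and pass to a subsequence. Denote the limit of the normalized coefficients again by $(p,q,l)\ne0$. With $\psi=\phi'$, the law $\pi$ of $|\xi|^2$ satisfies
$$\int\big[2s(p+qs)\psi'(s)+(mp-ls)\psi(s)\big]\pi(ds)=0.\tag{4}$$
Every smooth $\psi$ with compact support in $[0,\infty)$ is allowed.

If $p=q=0$, then $\pi=\delta_0$, which is excluded. Otherwise (4) is a nonsingular first-order linear equation for $\pi$ on $(0,\infty)$. For $p=0$ its nonzero solutions are powers of $s$, which are not integrable. Hence $p>0$, and the density of $\pi$ on $(0,\infty)$ is proportional to
$$s^{m/2-1}e^{-ls/(2p)}\quad(q=0),\qquad s^{m/2-1}(p+qs)^{-1-m/2-l/(2q)}\quad(q>0).$$
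Integration by parts in (4) leaves $mp\,\psi(0)\pi\{0\}=0$, so there is no atom at zero. Thus $Q$ is Gaussian if $q=0$. If $q>0$, it is the Student law with $\nu=2+l/q$, dilated by $\sqrt{p/q}$. ■

Suppose now that $Q$ has a positive $C^1$ density. Let $U(\xi)$ be its score with respect to $(b,B)$ at zero. Assume that $U\in L^3$ and that the Fisher information $\mathcal I=E(UU^\top)$ is nonsingular. A family of schemes is of *natural-gradient type* if, for at least one response, the parameters of $T^\beta$ satisfy
$$(b,B)=\kappa\varepsilon\,\mathcal I^{-1}U(\xi)+o(\varepsilon)\quad\text{in }L^3\text{ as }\varepsilon\to0,$$
with a constant $\kappa\ne0$. This allows a constant baseline and arbitrary corrections of higher order.

**Theorem 2** *If a family of natural-gradient type is absolutely expedient for all small $\varepsilon$, then $Q$ is the Cauchy law, up to scale. Conversely, scheme (1) is of natural-gradient type and is absolutely expedient for every $\varepsilon>0$.*

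PROOF: The preceding argument applies to the response in question. The limiting ratio $p/q$ is the ratio of the second moments of the components $b_1$ and $B_{11}$ of $\mathcal I^{-1}U$. It is finite and positive, so $Q$ is a Student law. After rescaling, $Q=Q_\nu$ and $p/q=1$.

Put $r=\nu+m$. The score of $Q_\nu$ in the direction $(b,B)$ is
$$\frac{r\,\xi\cdot(b+B\xi)}{1+|\xi|^2}-\operatorname{tr}B.$$
Substitute $\xi=G/\chi_\nu$. The length of $(G,\chi_\nu)$ is independent of its direction and has fourth moment $r(r+2)$. The second moment of the score is therefore
$$\frac r{r+2}\Big(\nu|b|^2+2\|B\|^2-\frac2r(\operatorname{tr}B)^2\Big).$$
Inverting this quadratic form gives
$$\frac pq=\frac{1/\nu}{\frac12(1+1/\nu)}=\frac2{\nu+1}.$$
Hence $\nu=1$.

For the converse take $\Sigma_n=I$, $u=\hat\xi/|\hat\xi|$ and $u'=\hat x/|\hat x|$. The density of $T^0Q_1$ with respect to $Q_1$ is
$$k(\xi,x)=(1+\varepsilon)^{-1/2}\Big(1-\frac{\varepsilon}{1+\varepsilon}(u\cdot u')^2\Big)^{-(m+1)/2}=\sum_{j\ge0}k_j(u\cdot u')^{2j},$$
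with all $k_j>0$. This kernel is symmetric, so it integrates to one in each variable. With $M=Ec(\xi)$, the expected change of the penalty is then
$$-\sum_jk_j\big|E[(c(\xi)-M)u^{\otimes2j}]\big|^2.$$
Even polynomials are dense among the continuous even functions on the sphere. The change is thus negative unless $c=M$ a.e.

Finally, the scores of $Q_1$ are the spherical harmonics of degree two in $u'$. The derivative of $k$ at $\varepsilon=0$ is $\frac12((m+1)(u\cdot u')^2-1)$. This is a positive multiple of their reproducing kernel $U(\xi)^\top\mathcal I^{-1}U(x)$, which identifies the natural gradient. ■

To analyse convex environments we shall need lighter tails than Cauchy's. The Student scheme provides them. The exponential bound below is in the spirit of Lakshmivarahan and Thathachar (1976).

In the coordinates of the current state, put $\rho=1+|\xi|^2$ and
$$g=(N+1)E[c(\xi)\xi/\rho],\qquad H=E\big[c(\xi)\big((N+1)\xi\xi^\top/\rho-I\big)\big].$$
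Differentiating the density shows that these are the derivatives of $Ec(\xi+b+B\xi)$ with respect to $b$ and to an unrestricted matrix $B$, at zero. They are unchanged if a constant is added to $c$.

**Theorem 3** *The Student scheme is absolutely expedient for every integer $\nu\ge1$ and every $0<\varepsilon<1$. If $N\varepsilon\le1/8$, then in every environment*
$$E_nM(n+1)\le M(n)-\eta\,(|g|^2+\|H\|^2),\qquad\eta=\frac{\varepsilon}{mN},\tag{5}$$
*and for every stopping time $\sigma$ and every $x>0$,*
$$P\Big(\sigma<\infty,\ \sup_{t\ge\sigma}M(t)>M(\sigma)+x\Big)\le e^{-x/(3N\varepsilon)}.\tag{6}$$

PROOF: Put $c_i(\omega)=E(c(\xi)\mid i,\omega)$ and $a=(a_1,\dots,a_N)$. Generate a fresh vector $\xi'$ by (2), with the same index $i$. Applying $T^0$ to $\xi'$ amounts to replacing $Y'$ by $a+a_0Y'$.

The inverse stereographic projection is $\omega'=(|Y'|^2-1,\,2Y')/(|Y'|^2+1)$, and
$$a_0^2+|a|^2=\frac{1+2\varepsilon\omega_0+\varepsilon^2}{1-2\varepsilon\omega_0+\varepsilon^2}.$$
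The density of the law of $a+a_0Y'$ with respect to that of $Y'$ is therefore
$$\Big(\frac{a_0(1+|Y'|^2)}{a_0^2+|Y'-a|^2}\Big)^N=\Big(\frac{1-\varepsilon^2}{1+\varepsilon^2-2\varepsilon\,\omega\cdot\omega'}\Big)^N=:k(\omega,\omega').$$
Writing $d\omega'$ for the uniform law, we obtain
$$\int c\,d(T^0Q_\nu)=\int k(\omega,\omega')c_i(\omega')\,d\omega'.\tag{7}$$

Let $\mathcal K$ be the operator with kernel $k-1$. It is symmetric and annihilates constants. Moreover, $k=\sum_jk_j(\omega\cdot\omega')^j$ with all $k_j>0$, so $\mathcal K$ is positive semidefinite. The increment $X=M(n+1)-M(n)$ equals $(1-\beta(n))\,\mathcal Kc_i(\omega)$. With $M=M(n)$, it follows that
$$E_nX=-\frac1m\sum_i\langle c_i,\mathcal Kc_i\rangle=-\frac1m\sum_i\sum_jk_j\Big|\int(c_i-M)\,\omega^{\otimes j}d\omega\Big|^2\le0.\tag{8}$$

Suppose that equality holds. Then $c_i=M$ a.e. for each $i$. Write $x=(z,t)$ with $t=x_i$, and let $F(z,t)$ be $c(z,t)-M$ multiplied by the density of $z$. By (2), $\int F(z,t+v\cdot z)\,dz=0$ for almost all $(t,v)$. Hence $F$ is orthogonal to every function $\int\phi(t-v\cdot z,v)\,dv$ with $\phi$ integrable.

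These functions include the Fourier transform of any $u(\zeta,\tau)\in C_c^\infty(\{\tau\ne0\})$, as the substitution $\zeta=-\tau v$ shows. So the bounded function $F$ has its spectrum in $\{\tau=0\}$, and does not depend on $t$. As this holds for each $i$, the function $c$ is a.e. constant. This proves absolute expediency.

Differentiating (7) at $\varepsilon=0$ and comparing the coefficients of $\omega$ gives
$$N\!\int\omega_ic_i\,d\omega=g_i,\qquad N\!\int\omega_0c_i\,d\omega=H_{ii},\qquad N\!\int\omega_jc_i\,d\omega=H_{ij},\tag{9}$$
the last for $1\le j\le m$, $j\neq i$. If $N\varepsilon\le1/8$, then
$$k_1=\frac{2N\varepsilon}{1+\varepsilon^2}\Big(\frac{1-\varepsilon^2}{1+\varepsilon^2}\Big)^N\ge N\varepsilon.$$
The terms $j=1$ of (8) now give (5).

Under the same condition, $|k-1|\le\lambda:=3N\varepsilon$. Thus $|X|\le\lambda$ and $\mathcal K^2\preceq\lambda\mathcal K$, so that $E_nX^2\le-\lambda E_nX$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the process $e^{M(n)/\lambda}$ is a supermartingale. Its maximal inequality is (6). ■

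## 4. Convergence and optimality

Let $\alpha^*$ be an optimum action, and put $f=c-c(\alpha^*)$ and $\Delta_t=M(t)-c(\alpha^*)$. The regret up to time $n$ is $\sum_{t<n}\Delta_t$. In this section the environment satisfies two conditions:

(i) There is a convex set $K$ on which $f$ is convex and $0\le f\le1/20$. Outside $K$, the function $f$ equals a constant that is at least $1/2$.

(ii) $K$ contains the unit ball, and $|\alpha^*|\le D$.

The automaton knows $D$ but not $K$. No smoothness is required, and $\alpha^*$ may lie on the boundary. The constants in (i) are a normalization. Any convex penalty on $K$ that attains its minimum takes this form if each unfavorable response is retained with probability $1/20$ and actions outside $K$ are always penalized.

As in Lattimore and György (2023), we follow the position of the optimum in the coordinates of the current law. Fix $n\ge3$ and write
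$$y=\theta_t^{-1}(\alpha^*),\qquad S=1+|y|^2,\qquad\bar\Delta=\Delta+1/n,\qquad L=\log n,\qquad\Gamma=80L,$$
omitting the time index when convenient. The letter $C$ denotes absolute constants.

The drift of $S$ will be governed by $y\cdot(g+Hy)$. The next lemma bounds this quantity in terms of the improvement guaranteed by (5).

**Lemma 2** *There is an absolute constant $C_2\ge80$ with the following property. Assume (i), $R\ge mL^3$ and $C_2RL\le\nu\le n$. In every state with $\Delta\le1/10$ and $S\le R$,*
$$y\cdot(g+Hy)\le-\frac{\Delta}{4\Gamma}+4\Gamma m\frac{\|H\|^2}{\bar\Delta}+\frac2n.$$

PROOF: We use the coordinates of the current state for $f$ and $K$, and write $Q=Q_\nu$. Put
$$\ell=y\cdot x,\qquad w=\nu|x|^2-m,\qquad \rho=1+|x|^2,\qquad s=w/\rho=\nu-(N+1)/\rho.$$
Inside expectations these functions are evaluated at $\xi$. For a polynomial $\psi$ of degree less than $\nu$, define
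$$\Lambda(\psi)=\frac d{dt}\Big|_{t=1}E\big[f(y+t(\xi-y))\psi(\xi)\big].$$
Changing variables before differentiating gives
$$\Lambda(\psi)=E\big[f\,\{(s-(N+1)\ell/\rho)\psi-(\xi-y)\cdot\nabla\psi\}\big].\tag{10}$$
For $0<t<1$, the value $f(y+t(x-y))$ is at most $tf(x)$ if $x\in K$, and at most $f(x)$ otherwise. Hence $\Lambda(\psi)\ge0$ when $\psi\ge0$, and
$$J:=\Lambda(1)=\operatorname{tr}H-y\cdot g\ge E[f1_K].$$

*The mass outside $K$.* Since $\Delta\le1/10$, we have $Q(K)\ge4/5$. The symmetric convex set $K_0=K\cap(-K)$ has mass at least $3/5$, so it contains zero. Integrating $2f(0)\le f(x)+f(-x)$ over $K_0$ gives $f(0)\le5J/3$.

For $0<t<1$, the difference $f(x)-f(tx)$ is at least $-(1-t)f(0)$ on $K$, at least $9/20$ on $t^{-1}K\setminus K$, and zero elsewhere. Integrate, divide by $1-t$ and let $t\uparrow1$. The smooth function $F(t)=Q(tK)$ then satisfies
$$\operatorname{tr}H\ge\tfrac9{20}F'(1)-\tfrac53J.\tag{11}$$

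The density of $Q$, raised to the power $-1/(\nu+m)$, is convex. By Borell (1975),
$$Q(A)^{-1/\nu}\le uQ(A_1)^{-1/\nu}+(1-u)Q(A_2)^{-1/\nu}$$
for $0<u<1$ and Borel sets with $A\supset uA_1+(1-u)A_2$. For $t>1$ we apply this to the inclusion
$$K_0^c\supset\tfrac2{t+1}(tK_0)^c+\tfrac{t-1}{t+1}K_0,$$
and find
$$Q((tK_0)^c)^{-1/\nu}\ge\tfrac{t+1}2(5/2)^{1/\nu}-\tfrac{t-1}2(5/3)^{1/\nu}\ge1+\frac t{5\nu}.$$
Thus $F(10L)\ge1-1/n$.

Borell's inequality also shows that $F^{-1/\nu}$ is convex. Its tangent at $1$ gives, for $t>1$,
$$F(t)-F(1)\le(t-1)F(1)^{-1-1/\nu}F'(1)\le2tF'(1).$$
Hence $Q(K^c)\le20LF'(1)+1/n$. Combining this with (11) and $\Delta\le J+Q(K^c)$, we obtain
$$\bar\Delta\le\Gamma(J+|\operatorname{tr}H|)+2/n.\tag{12}$$

*The term $y\cdot Hy$.* Put $\gamma=(\nu-1)/(N-1)$ and $v=\gamma\rho-1$, so that $(N+1)v/\rho-2\gamma=s-1$. From (10),
$$\Lambda(\ell)=E[f(s-1)\ell]-y\cdot Hy,\qquad\Lambda(v)=E\big[f\{sv-(s-1)\ell-2\gamma|\xi|^2\}\big].$$
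Adding these identities, with $\psi=\ell+v$, gives
$$y\cdot Hy\le E[fsv]-\Lambda(\psi).\tag{13}$$

To estimate the right-hand side, write $\xi=G/\chi_\nu$, so that
$$w=\frac{\nu(|G|^2-m)-m(\chi_\nu^2-\nu)}{\chi_\nu^2}.$$
We use the standard moment bounds $\|G_1\|_k\le\sqrt k$, $\|\chi_d^2-d\|_k\le Ck\sqrt d$ and, for integers $k\le\nu/4$, $\|\chi_\nu^{-2}\|_k\le2/\nu$. With $j=\lceil2L\rceil$ they give
$$\|w\|_{4j}\le CL\sqrt m,\qquad\|\ell\|_{4j}\le C\sqrt{RL/\nu}.$$
Also $|s|\le|w|$ and $(N-1)v=(1-1/\nu)w+1-m/\nu$. For $C_2$ large, it follows that
$$\|sv\|_j\le\frac{CL^2m}\nu\le\frac1{4e\Gamma},\qquad\|\psi\|_{4j}\le\frac1{12}.$$
Hölder's inequality and $\Delta^{1-1/j}\le e\bar\Delta$ yield $E[fsv]\le\bar\Delta/(4\Gamma)$.

Next, $-4\psi\le1+(4\psi)^{2j}$. By the positivity of $\Lambda$,
$$-4\Lambda(\psi)\le J+\Lambda((4\psi)^{2j}).$$
We have $|s-(N+1)\ell/\rho|\le2\nu^2$ and $\|(\xi-y)\cdot\nabla\psi\|_2\le CR$. So (10) and the Cauchy-Schwarz inequality bound the last term by $C\nu^23^{-2j}\le Cn^{-2}\le1/n$. Now (13) becomes
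$$y\cdot Hy\le\frac J4+\frac{\bar\Delta}{4\Gamma}+\frac1n.$$

Add $y\cdot g=\operatorname{tr}H-J$ and use (12):
$$y\cdot(g+Hy)\le2|\operatorname{tr}H|-\frac{\bar\Delta}{2\Gamma}+\frac2n.$$
The lemma follows from
$$2|\operatorname{tr}H|\le2\sqrt m\,\|H\|\le\frac{\bar\Delta}{4\Gamma}+4\Gamma m\frac{\|H\|^2}{\bar\Delta}.\qquad\blacksquare$$

Given a horizon $n\ge\max(m,3)$ and a large absolute constant $C_1$, we choose
$$R=C_1(m+D\sqrt m)L^3,\qquad\nu=\lceil C_2RL\rceil,\qquad\varepsilon=\frac1{20}\sqrt{\frac mn},\qquad\theta_0(x)=\sqrt{\frac{\nu}{80m}}\;x.\tag{14}$$

**Theorem 4** *Let $\mathcal R_n=C_3\,m^{3/2}(m+D^2)\sqrt n\log^8n$, where $C_3$ is a sufficiently large absolute constant. Under (i) and (ii), the Student scheme with the parameters (14) satisfies, with probability at least $1-5/n$,*
$$\sum_{t<n}\Delta_t\le\mathcal R_n\qquad\text{and}\qquad\sup_{t\ge n}\Delta_t\le\mathcal R_n/n.$$

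PROOF: We may assume $\mathcal R_n\le n$. For $C_3$ large, this implies $N\varepsilon\le1/(120L)$ and $\nu\le n$.

The initial law has second moment $\nu/(80(\nu-2))\le1/40$, so $P_0(K^c)\le1/40$. Also $S_0\le1+80mD^2/\nu$. Consequently
$$\Delta_0\le3/40,\qquad S_0\le R/2.\tag{15}$$
Nothing else about the initial state will be used. Let $\tau$ be the first time at which $S_t>R$ or $\Delta_t>1/10$.

After a favorable response, $y$ is replaced by $(T^0)^{-1}y$. By (3), only $y_i$ changes, and it becomes
$$\frac{(1+\varepsilon^2)y_i-2\varepsilon\zeta}{1-\varepsilon^2},\qquad\zeta=\omega_i+\omega_0y_i+{\sum}'\omega_jy_j.$$
Therefore
$$S_{t+1}-S_t=(1-\beta(t))\,\frac{-4\varepsilon(1+\varepsilon^2)y_i\zeta+4\varepsilon^2(y_i^2+\zeta^2)}{(1-\varepsilon^2)^2}.\tag{16}$$
Here $\zeta^2\le S_t$ and $E_t(\zeta^2\mid i)=S_t/(N+1)$. By (9),
$$E_t\big((1-\beta(t))\zeta\mid i\big)=-(g+Hy)_i/N.$$
Put $z_t=\eta\|H_t\|^2/\bar\Delta_t$. For $t<\tau$, Lemma 2 and $\varepsilon^2=m/(400n)$ give
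$$E_t(S_{t+1}-S_t)\le-\frac{\eta\Delta_t}{\Gamma}+17\Gamma m\,z_t+\frac R{8n}.\tag{17}$$
We now exclude three unlikely events.

First, $\log(n\bar\Delta_t)$ takes values in $[0,2L]$. By (5) and concavity, its expected increment is at most $-z_t$. Hence $E_t\sum_{u\ge t}z_u\le2L$ for every $t$. With $Z=\sum_tz_t$, successive conditioning gives
$$EZ^k\le k!\sum_{t_1\le\dots\le t_k}E(z_{t_1}\cdots z_{t_k})\le k!\,(2L)^k.$$
So $Ee^{Z/(4L)}\le2$, and $Z\le4L^2$ except with probability $2/n$. For $C_1$ large, this bound implies $17\Gamma mZ\le R/8$.

Second, consider the martingale part of $S$, stopped at $\tau\wedge n$. By (16), its increments are bounded by $C\varepsilon R\le CR/N$. Its conditional variances add up to at most
$$Cn\varepsilon^2R^2\Big(\frac1{mN}+\frac{\varepsilon^2}m\Big)\le\frac{CR^2}N.$$
By Freedman (1975), a martingale starting at zero, with increments bounded by $h$ and total conditional variance at most $V$, reaches $x$ with probability at most $\exp(-x^2/(2V+2hx))$. Ours therefore stays below $R/8$, except with probability $e^{-N/C}\le1/n$.

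Third, (6) and (15) give $\sup_t\Delta_t\le1/10$, except with probability $1/n$.

Outside these three events, summing (17) yields
$$S_t+\frac\eta\Gamma\sum_{u<t}\Delta_u\le\frac R2+\frac{3R}8<R\qquad(t\le\tau\wedge n).$$
Thus $\tau>n$. In particular $S_n\le R$, and the regret is at most
$$\Gamma R/\eta=1600\,LRN\sqrt{mn}\le\mathcal R_n/2.$$

It follows that the first time $\sigma$ with $\Delta_\sigma\le\mathcal R_n/(2n)$ precedes $n$. Apply (6) at $\sigma$, with $x=3N\varepsilon L\le\mathcal R_n/(2n)$. This gives the second assertion, except with a further probability $1/n$. ■

By increasing $\nu$ in stages, we obtain convergence to the optimum itself.

**Corollary** *Given $m$, $D$ and $p<1$, there is an absolutely expedient automaton, made of successive runs of the Student scheme, such that $M(t)\to c(\alpha^*)$ with probability greater than $p$ in every environment satisfying (i) and (ii). If $f$ is bounded away from zero outside each neighbourhood of $\alpha^*$, then on this event $P_t$ converges in law to $\delta_{\alpha^*}$.*

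PROOF: Use runs of lengths $n_j=n^{2^j}$, with the corresponding $R_j,\nu_j,\varepsilon_j$ of (14). Between two runs, keep the centre and multiply the matrix $A$ by $V^{-1/2}$, where $V$ is an independent variable with law $\mathrm{Beta}(\nu_j/2,(\nu_{j+1}-\nu_j)/2)$.

Since $V\chi^2_{\nu_{j+1}}$ has the law of $\chi^2_{\nu_j}$, this change preserves the action law in conditional expectation. It therefore preserves absolute expediency. It does not increase $S$.

After a successful run $j$ we have $S\le R_j=R_{j+1}/8$ and $\Delta\le\mathcal R_{n_j}/n_j$. By Markov's inequality, (15) holds for the next run except with probability $14\mathcal R_{n_j}/n_j$. The probability of any failure is at most $\sum_j(5+14\mathcal R_{n_j})/n_j$, which tends to zero as $n\to\infty$.

The values of $\Delta$, including those just before each change, form a nonnegative supermartingale. If no failure occurs, its almost sure limit is zero. The last assertion follows from Markov's inequality. ■

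Theorem 1 leaves the Gaussian law as the only alternative with small steps. Our last theorem shows that it cannot replace the Student laws in Theorem 4. The reason is that absolute expediency never allows a Gaussian variance to increase.

**Theorem 5** *Let $m=1$, let $Q$ be Gaussian, and fix a nondegenerate initial Gaussian law. There is $c_0>0$ such that, for all large $n$, every absolutely expedient affine scheme, even one tuned to $n$, satisfies*
$$E\sum_{t<n}\Delta_t\ge c_0\,n^{2/3}/\sqrt{\log n}$$
*in some environment that satisfies (i) and (ii) with $D=1$.*

PROOF: Take $Q$ standard, and write $P_t=N(\mu_t,\sigma_t^2)$ and $T^\beta(x)=b_\beta+a_\beta x$. Lemma 1 gives
$$E\exp(ub_\beta+u^2a_\beta^2/2)=\exp(u^2/2)\qquad(u\in\mathbb R).$$
Letting $u\to\infty$ shows that $|a_\beta|\le1$ a.s. Comparing second moments gives $Eb_\beta^2=E(1-a_\beta^2)$. Put $\kappa=\sum_\beta E(1-a_\beta^2)$. In every environment with $1/4\le c\le3/4$, we then have $\sigma_{t+1}\le\sigma_t$ and
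$$1-\kappa t\le E\sigma_t^2/\sigma_0^2\le e^{-\kappa t/4},\qquad E|\mu_{t+1}-\mu_t|\le2E\sigma_t.$$
We use environments with $c=3/4$ outside $K=[-1,1]$ and $c=1/4+f$ on $K$.

Suppose first that $\kappa\le n^{-2/3}$, and take $f(x)=|x|/20$. Then $\Delta_t$ is at least a constant multiple of $\min(\sigma_t,1)$. Since $\sigma_t\le\sigma_0$, it is also at least a constant multiple of $\sigma_t^2$. For $t\le n^{2/3}/2$ we have $E\sigma_t^2\ge\sigma_0^2/2$, and the claim follows.

Suppose now that $\kappa>n^{-2/3}$. Put $\tau=\lceil16n^{2/3}\log n\rceil$ and $\delta=1/(40\sqrt\tau)$, and consider $f_\pm(x)=\delta(1\pm x)$. Each response contributes at most $(2\delta)^2/(3/16)\le22\delta^2$ to the relative entropy between the two environments. By Pinsker's inequality, the laws of the first $\tau$ steps differ by less than $1/10$ in total variation. So for one of the signs, the event $\pm\mu_\tau\ge0$ has probability at least $9/20$ under $f_\pm$.

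For $t\ge\tau$ we have $E\sigma_t\le\sigma_0/n^2$. The total movement of $\mu_t$ between $\tau$ and $n$ thus has mean at most $2\sigma_0/n$. For large $n$, with probability at least $1/3$, the inequality $\pm\mu_t\ge-1/2$ holds throughout this interval.

On that event, at least half of the mass of $P_t$ lies where the excess penalty is at least $\delta/2$. The expected regret is therefore at least $(n-\tau)\delta/12$, which has the asserted order. ■

The same pair $f_\pm$, with $\delta=1/(40\sqrt n)$, gives the standard lower bound of order $\sqrt n$ for arbitrary algorithms. The exponent of $n$ in Theorem 4 is therefore optimal.

## References

1. Agarwal, A., Foster, D. P., Hsu, D., Kakade, S. M. and Rakhlin, A., Stochastic convex optimization with bandit feedback, *SIAM J. Optim.*, vol. 23, pp. 213-240, 2013.
2. Akimoto, Y. and Ollivier, Y., Objective improvement in information-geometric optimization, *Foundations of Genetic Algorithms XII*, arXiv:1211.3831, 2013.
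3. Bakhtiari, A., Jamieson, K., Lattimore, T. and Ratliff, L., Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret, arXiv:2611.33531, 2026.
4. Borell, C., Convex set functions in $d$-space, *Period. Math. Hungar.*, vol. 6, pp. 111-136, 1975.
5. Börgers, T., Morales, A. J. and Sarin, R., Expedient and monotone learning rules, *Econometrica*, vol. 72, pp. 383-405, 2004.
6. Dayan, P. and Hinton, G. E., Using expectation-maximization for reinforcement learning, *Neural Computation*, vol. 9, pp. 271-278, 1997.
7. Dufresne, D., The distribution of a perpetuity, with applications to risk theory and pension funding, *Scand. Actuarial J.*, pp. 39-79, 1990.
8. Eldan, R., Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geom. Funct. Anal.*, vol. 23, pp. 532-569, 2013.
9. Fokkema, H., van der Hoeven, D., Lattimore, T. and Mayo, J. J., Online Newton method for bandit convex optimisation, *Conference on Learning Theory*, arXiv:2406.06506, 2024.
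10. Freedman, D. A., On tail probabilities for martingales, *Ann. Probab.*, vol. 3, pp. 100-118, 1975.
11. Hansen, N. and Ostermeier, A., Completely derandomized self-adaptation in evolution strategies, *Evolutionary Computation*, vol. 9, pp. 159-195, 2001.
12. Lakshmivarahan, S. and Thathachar, M. A. L., Absolutely expedient learning algorithms for stochastic automata, *IEEE Trans. Syst. Man Cybern.*, vol. 3, pp. 281-286, 1973.
13. Lakshmivarahan, S. and Thathachar, M. A. L., Bounds on the convergence probabilities of learning automata, *IEEE Trans. Syst. Man Cybern.*, vol. 6, pp. 756-763, 1976.
14. Lattimore, T. and György, A., A second-order method for stochastic bandit convex optimisation, *Conference on Learning Theory*, 2023.
15. McCullagh, P., Möbius transformation and Cauchy parameter estimation, *Ann. Statist.*, vol. 24, pp. 787-808, 1996.
16. Rivero, C., Characterization of the absolutely expedient learning algorithms for stochastic automata in a non-discrete space of actions, *ESANN'2003 proceedings*, pp. 307-312, 2003.
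17. Santharam, G., Sastry, P. S. and Thathachar, M. A. L., Continuous action set learning automata for stochastic optimization, *J. Franklin Inst.*, vol. 331, pp. 607-628, 1994.
18. Schaul, T., Glasmachers, T. and Schmidhuber, J., High dimensions and heavy tails for natural evolution strategies, *Genetic and Evolutionary Computation Conference*, 2011.
19. Tyler, D. E., Statistical analysis for the angular central Gaussian distribution on the sphere, *Biometrika*, vol. 74, pp. 579-589, 1987.
20. Williams, R. J., Simple statistical gradient-following algorithms for connectionist reinforcement learning, *Machine Learning*, vol. 8, pp. 229-256, 1992.
21. Wong, E., The construction of a class of stationary Markoff processes, *Proc. Sympos. Appl. Math.*, vol. 16, pp. 264-276, 1964.
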